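# Bounded Alternation and Its Ramsey Function in Classes of Finite VC-Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a concept class of VC-dimension $d$, every long enough sequence of points has a subsequence of length $k$ on which no concept has more than $2d+1$ runs. This consequence of Ramsey's theorem underlies the honest compression schemes of Livni and Simon. We ask how long the sequence must be, and what happens when $2d+1$ is replaced by a larger constant $s$. For $s=2d+1$ the answer is a tower of height $d-O(\log d)$. For $s\ge(10d)^d$ the tower collapses: the answer is $\exp^{(d-1)}\big((\log^{(d-1)}k)^{\Theta(1)}\big)$, which is subexponential in every dimension. We also show that this collapse occurs at $s=d^d2^{\pm O(d)}$. As an application, any $n$ points in general position in the plane contain an $O(1)$-convex subset of size $2^{(\log n)^c}$. The previous bound was polylogarithmic.

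**Keywords:** Alternation Number, VC-Dimension, Ramsey Function, Erdős–Szekeres Theorem.

## 1. Introduction

A concept labels a sequence of points with zeros and ones, and so cuts it into runs. The alternation number of the sequence is the largest number of runs produced by a concept of the class. Livni and Simon (2013, Corollary 14) build their compression schemes on the following fact: if the VC-dimension is $d$, then every sufficiently long sequence has a subsequence of length $k$ with alternation number at most $2d+1$. The class of sets of size at most $d$ shows that $2d+1$ cannot be lowered.

The fact is proved by applying Ramsey's theorem to $(d+1)$-tuples, and Livni and Simon name their use of Ramsey's theorem as an obstacle to good bounds. However, bounded alternation asks for much less than homogeneity. Is a tower really needed? And can it be avoided by settling for a larger constant?

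### 1.1. Meanwhile in Discrete Geometry

For half-spaces in $\mathbb R^d$, alternation counts the crossings between a hyperplane and the polygonal path through the sequence. To force a path on $k$ points with at most $d$ crossings, a tower of $d-1$ exponentials is necessary and sufficient (Suk, 2014; Eliáš et al., 2014; Bárány et al., 2016). Bárány et al. show that allowing $d+1$ crossings does not help, and note that their subdivision theorem fails for $d+2$.

In the plane, a bounded number of crossings leads to the $r$-convex sets of Aichholzer et al. (2014). Balko et al. (2020) proved that $n$ points in general position contain an $r$-convex subset of size $\Omega(\log^r n)$.

### 1.2. Our Main Result

Let $p_d(k,s)$ be the length that forces a subsequence of length $k$ and alternation number at most $s$, in every class of VC-dimension at most $d$. Write $E_j$ and $L_j$ for the $j$-fold exponential and logarithm in base 2. We fix $d\ge2$ and $s$, and let $k$ grow. We prove that for every $s\ge(10d)^d$,

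$$p_d(k,s)=E_{d-1}\big(L_{d-1}(k)^{\Theta(1)}\big).$$

This is $2^{(\log k)^{\Theta(1)}}$ for $d=2$, it is $2^{2^{(\log\log k)^{\Theta(1)}}}$ for $d=3$, and it is $2^{k^{o(1)}}$ for every $d$.

A constant of about this size is needed. For $s\le d!/2^d$, one of the $d-1$ logarithms is lost. For $s=2d+1$, all but $O(\log d)$ of them are lost. So the tower in the lemma of Livni and Simon cannot be removed by a better proof.

### 1.3. Related Work

Bounded alternation on homogeneous sequences is a classical property of NIP formulas; see Adler (2008). Quantitative work has concentrated on homogeneous sequences themselves. The tower of Erdős and Rado (1952) can be lowered by one level for semialgebraic relations (Conlon et al., 2014), in distal structures (Chernikov et al., 2021), and for hypergraphs of bounded VC-dimension (Nguyen et al., 2023). Its height still grows with the arity. In another direction, Chazelle and Welzl (1989) reorder all $n$ points so that the alternation number is $O(n^{1-c})$.

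Our upper bound uses the end-homogeneous sequences of Erdős and Rado, and a partition lemma of the kind found in Lovász and Szegedy (2010) and Fox et al. (2019). It also needs a Ramsey argument on all branches of a tree at once. Fioravanti et al. (2024) prove such a theorem with tower-type bounds. Our Lemma 14 instead transfers a subexponential bound from sequences to trees with polynomial loss.

Our lower bounds use the geometric stepping-up construction of Eliáš et al. (2014), which follows Conlon et al. (2014) and the stepping-up lemma of Erdős and Hajnal. The construction is theirs, and what we add is the analysis of its alternation. We also use a counting argument of Pach et al. (2012).

Compression schemes are now known for all classes of finite VC-dimension (Moran and Yehudayoff, 2016; Cai et al., 2026). We claim no new bound on their size.

### 1.4. Structure of the Paper

Section 2 contains definitions and preparatory lemmas. Section 3 proves the upper bound, Theorem 8, and Section 4 proves the lower bounds, Theorem 16. Geometric applications are in Section 5, and open questions are in Section 6. Some standard arguments are left to the appendix.

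## 2. Preliminaries and Notations

In this section and the next, $\mathcal C$ is a concept class of VC-dimension at most $d$, where $d\ge1$. The letter $K$ denotes positive integers that depend only on $d$ and may change from line to line. By Sauer (1972), $\mathcal C$ has at most $(m+1)^d$ traces on $m$ points, and at most $(em/d)^d$ if $m\ge d$. For binary strings, $u\preceq v$ means that $u$ is a prefix of $v$.

### 2.1. Alternation and Growth Rates

We identify a sequence with its ordered set of positions and regard concepts as functions on positions. This does not increase the VC-dimension, and subsequences become subsets.

**Definition 1 (Alternation number)** *A run of a concept $C$ on a sequence $Y$ is a maximal interval of $Y$ on which $C$ is constant. The largest number of runs of a concept on $Y$ is denoted $\mathrm{alt}(Y)$. We say that $C$ splits a set if $C$ is not constant on it.*

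**Definition 2 (Growth classes)** *For $j\ge1$, the class $\mathcal Q_j$ consists of the functions that are eventually at most $E_{j-1}(L_{j-1}(k)^A)=E_j(A\cdot L_j(k))$ for some constant $A$.*

Thus $\mathcal Q_1$ is polynomial growth and $\mathcal Q_2$ is quasi-polynomial growth. Each class is closed under composition, and $f\in\mathcal Q_j$ implies $2^{f(\lceil\log k\rceil)}\in\mathcal Q_{j+1}$. Induction on $j$ shows that $\mathcal Q_j\subseteq\mathcal Q_{j+1}$ and that every member of $\mathcal Q_j$ is at most $2^{k^{o(1)}}$. We also use the inequality

$$E_i(x)^K\le E_i(x^K)\qquad(x\ge2).\tag{1}$$

### 2.2. Cores and End-Homogeneous Sequences

Our induction is on a dimension that ignores the first and last few runs of each concept.

**Definition 3 (Cores and thin sequences)** *The $(a,b)$-core of $C$ on $Y$ is the interval, possibly empty, left after deleting the first $a$ and the last $b$ runs of $C$. A labeling of $I\subseteq Y$ is $(a,b)$-realized in $Y$ if it is induced by a concept whose $(a,b)$-core contains $I$.*

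*For $1\le j\le d$, the sequence $Y$ is $j$-thin if there are $a,b\ge0$ with $a+b=2(d-j)$ such that every set of $j+1$ points of $Y$ has a labeling that is not $(a,b)$-realized in $Y$.*

Every sequence is $d$-thin. If $Y'\subseteq Y$, then the core of $C$ on $Y'$ lies inside its core on $Y$. Hence subsequences of $j$-thin sequences are $j$-thin. When a thin sequence is given, we fix its parameters $a,b$ and speak simply of cores and realized labelings.

**Lemma 4** *A $1$-thin sequence $Y$ of length $2k^4$ has a subsequence of length $k$ with alternation number at most $2d+1$.*

**Proof** Since $a+b=2d-2$, it suffices to find $k$ points such that each concept has at most three runs on those of them that lie in its core on $Y$.

Cut $Y$ into $k$ intervals of length $2k^3$. If no core contains one of these intervals, choose a point from each. A core then contains at most two chosen points.

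Otherwise some concept is constant on a set $Z$ of $k^3$ points inside its core. By symmetry, let its value there be $0$. Color each pair $x<y$ of $Z$ by a labeling that is not realized. The color is $01$, $10$ or $11$.

For $y\in Z$, let $\alpha(y)$ be the largest number of terms in an increasing path that ends at $y$ and has all consecutive pairs colored $01$. Define $\beta(y)$ in the same way for $10$. Along such a path, each concept is monotone inside its core, so we are done if one of these numbers reaches $k$. If none does, then $k$ points share the same value of $(\alpha,\beta)$. All pairs among them have color $11$, so each concept has at most one positive point among them in its core. ■

**Definition 5 (End-homogeneous sequence)** *Let $Y$ be $j$-thin, $H\subseteq Y$ and $y\in Y\setminus H$. The type of $y$ over $H$ records, for each $j$-element set $I\subseteq H$, which labelings of $(I,y)$ are realized in $Y$. An increasing or decreasing list $y_1,\dots,y_m$ in $Y$ is end-homogeneous if, for every $i$, all terms after $y_i$ have the same type over $\{y_1,\dots,y_i\}$.*

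The number of types over a set of at most $m$ points is at most $M(m):=2^{2^{d+1}m^d}$.

**Lemma 6** *If $j\ge2$, the points of an end-homogeneous list in a $j$-thin sequence $Y$ form a $(j-1)$-thin sequence $Y'$.*

**Proof** Suppose the list is increasing. We use the parameters $(a,b+2)$. The decreasing case is symmetric, with parameters $(a+2,b)$.

Assume that every labeling of a $j$-element set $I$ is $(a,b+2)$-realized in $Y'$. The last point $z$ of $Y'$ then lies after $I$. Take a labeling $\sigma$ of $I$ and a concept that realizes it. The two runs on $Y'$ that follow the run of $\max I$ have opposite labels. They lie in the $(a,b)$-core on $Y'$, and hence in the $(a,b)$-core on $Y$. Their points have the same type over $I$ as $z$. So both extensions of $\sigma$ to $I\cup\{z\}$ are $(a,b)$-realized in $Y$. As $\sigma$ was arbitrary, this contradicts the thinness of $Y$. ■

### 2.3. A Partition Lemma

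Let $\mu_C(B)$ be the fraction of $B$ that carries the less frequent label of $C$ on $B$. The following standard consequence of the packing lemma is derived in Appendix A.1.

**Lemma 7** *There is an integer $\kappa=\kappa(d)$ with the following property. If $0<\varepsilon\le1/2$ and $q\ge\varepsilon^{-\kappa}$ divides $|A|$, then $A$ has a partition into equal parts $A_1,\dots,A_q$ such that $\frac1q\sum_i\mu_C(A_i)\le\varepsilon$ for every $C\in\mathcal C$.*

## 3. Main Result

**Theorem 8** *Let $1\le j\le d$ and $s\ge(2d+1)(10d)^{j-1}$. Then for all large $k$,*

$$p_d(k,s)\le E_{d-1}\big(L_{j-1}(k)^K\big).$$

**Idea of proof** Lemma 6 lowers the dimension by one, at the cost of an exponential. To recover this cost, we find end-homogeneous lists along all branches of a binary tree, and output the leaves of the tree. Each list then needs only about $\log k$ good terms.

Two things must be arranged. First, a concept should follow only a few branches. Lemma 10 gives a tree in which no concept splits $5d$ disjoint subtrees, so that alternation on the leaves is controlled by alternation along branches. Second, the induction hypothesis selects different nodes on different branches. Lemma 14 assembles these selections into one subtree.

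**Definition 9 (Tame sequence)** *The blocks of a sequence of length $2^n$ are the sequence itself and the intervals obtained from it by repeated halving. The sequence is tame if no concept splits $5d$ pairwise disjoint blocks.*

**Lemma 10** *For $n\ge1$, every sequence of length $2^{Kn^2}$ has a tame subsequence of length $2^n$.*

**Proof** Put $\varepsilon=2^{-(d+3)n}$ and $q=\varepsilon^{-\kappa}$. Start with a sequence $A_\emptyset$ of length $(2q)^n$. For each nonempty binary string $u$ of length at most $n$, draw an independent uniform index $\xi_u\in\{1,\dots,q\}$.

Given $A_u$ with $|u|<n$, cut it into a left and a right half. Partition each half by Lemma 7, using a fixed rule. Let $A_{u0}$ be part number $\xi_{u0}$ of the left half, and let $A_{u1}$ be part number $\xi_{u1}$ of the right half. The sets $A_w$ with $|w|=n$ are singletons. They form a sequence $Y$ whose blocks are the sets $Y\cap A_u$.

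Fix $u\ne\emptyset$ and condition on all $\xi_v$ with $u\not\preceq v$. This determines $Y\setminus A_u$ and the partition from which $A_u$ is drawn. For each of the at most $2^{dn}$ traces $T$ on $Y\setminus A_u$, fix a concept $C_T$ with that trace. Given $A_u$, all its points are equally likely to end up in $Y$. So the expected number of points of $Y\cap A_u$ that carry the minority label of $C_T$ on $A_u$ is at most $2^n\varepsilon$. This also bounds the probability that $C_T$ splits $Y\cap A_u$.

There are fewer than $2^{n+1}$ strings $u$, and $2^{n+1}2^{dn}2^n\varepsilon\le1$. Hence some outcome has the following property: for every concept and every proper block, some concept agrees with it on the rest of $Y$ and is constant on that block.

Suppose that $C$ splits $5d$ disjoint blocks of this $Y$. Choose in each block a pair that $C$ separates. Applying the property to one block after another, we obtain a concept that separates exactly any prescribed subset of these pairs. So there are at least $32^d$ traces on $10d$ points. Sauer's lemma allows only $(10e)^d<32^d$. ■

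**Definition 11 (Frame)** *A frame of depth $D$ in a tame sequence assigns a block $B_u$ and a point $y_u\in B_u$ to each binary string $u$ with $1\le|u|\le D$. We require that $B_{u0}$ lies before $B_{u1}$ whenever $|u|<D$, and that $B_v\subseteq B_u$ whenever $u\preceq v$.*

*The left flank of $w\in\{0,1\}^D$ is $\{y_{u0}:u1\preceq w\}$, and its right flank is $\{y_{u1}:u0\preceq w\}$.*

Listed by the length of $u$, a left flank is increasing and a right flank is decreasing.

An *embedding of depth $h$* is a map $\varphi:\{0,1\}^{\le h}\to\{0,1\}^{\le D}$ that satisfies $\varphi(u)i\preceq\varphi(ui)$ for $i=0,1$ and sends strings of length $h$ to strings of length $D$. It defines a *subframe* of depth $h$, in which $ui$ receives the block and the point of $\varphi(u)i$. The left and right flanks of $w$ in the subframe are subsets of those of $\varphi(w)$.

**Lemma 12** *If all flanks of a frame of depth $D\ge1$ have alternation number at most $s$, then $\mathrm{alt}(\{y_w:|w|=D\})\le10ds$.*

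**Proof** Fix $C$. Call a string $u$ with $|u|<D$ active if it is empty or $C$ splits $B_u$. Prefixes of active strings are active. Let $t_1,\dots,t_r$ be the maximal active strings, from left to right. Tameness gives $r<5d$.

Let $P$ be the set of inactive children of active strings. Each $w$ of length $D$ has exactly one prefix $u\in P$, and $C(y_w)=C(y_u)$. It therefore suffices to count the runs on $(y_u)_{u\in P}$.

Read $P$ from left to right.

- Up to $t_10$, its elements have the form $u0$ with $u1\preceq t_11$.
- From $t_i1$ to $t_{i+1}0$, we first meet elements $u1$ with $u0\preceq t_i0$, and then elements $u0$ with $u1\preceq t_{i+1}1$.
- From $t_r1$ on, the elements have the form $u1$ with $u0\preceq t_r0$.

So $(y_u)_{u\in P}$ consists of $2r$ consecutive pieces, each contained in a flank. It has at most $2rs$ runs. ■

**Lemma 13** *Let $Y$ be tame and $j$-thin, of length $2^n$ with $n\ge D(1+2D\log(2M(D)))$. Then $Y$ has a frame of depth $D$ all of whose flanks are end-homogeneous.*

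**Proof** Write $M=M(D)$. Along with the frame we construct nested sets $A_u\subseteq B_u$, where $A_u$ has density at least $(2M)^{-|u|}$ in $B_u$. Start with $A_\emptyset=B_\emptyset=Y$.

Given $u$, begin at $B_u$. As long as the density of $A_u$ in one half of the current block is less than half its density in that block, move to the other half. Each move multiplies the density by more than $3/2$, so there are at most $2D\log(2M)$ moves. Let $B_{u0},B_{u1}$ be the halves of the final block. The bound on $n$ ensures that all these halvings are possible. Choose $y_{ui}\in A_u\cap B_{ui}$ for $i=0,1$.

Let $H_{ui}$ consist of the points $y_v$ for which $v$ is the sibling of a nonempty prefix of $ui$. It has at most $D$ points, all outside $B_{ui}$. Let $A_{ui}$ be a largest subset of $A_u\cap B_{ui}$ whose points have the same type over $H_{ui}$. It has the required density.

Consider a term $y_{u0}$ of a left flank. This term and all earlier terms belong to $H_{u1}$, and all later terms belong to $A_{u1}$. So the flank is end-homogeneous. Right flanks are symmetric. ■

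The next lemma does not involve concepts. Its markings may depend on the word in an arbitrary way.

**Lemma 14** *Let $h,D\ge1$, and let $W$ contain at least half of $\{0,1\}^D$. For each $w\in W$, suppose that at least $6h\log(4D)$ strings $t$ with $t1\preceq w$ are marked for $w$. Then there is an embedding $\varphi$ of depth $h$ such that, for every $w\in\{0,1\}^h$, the word $\varphi(w)$ is in $W$ and $\varphi(u)$ is marked for $\varphi(w)$ whenever $u1\preceq w$.*

**Proof** By density below $v$ we mean density among the words of length $D$ that extend $v$. A *state* $(v,U,\delta,m)$ consists of a set $U\subseteq W$ of extensions of $v$, of density at least $\delta>0$ below $v$, such that each word of $U$ has at least $m$ marked strings $t\succeq v$. We claim that a state with $m\ge1$ yields one of the following.

(i) A state $(v',U',5\delta/4,m-1)$ with $v'\succeq v$ and $U'\subseteq U$.

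(ii) A string $t\succeq v$ and states $(ti,U_i,\delta/(4D),m-1)$ for $i=0,1$, where $U_i\subseteq U$ and $t$ is marked for every word of $U_1$.

For $w\in U$, let $t(w)$ be its shortest marked string extending $v$. Call $t$ heavy if $\{w\in U:t(w)=t\}$ has density at least $\delta/(4D)$ below $t1$. There are at most $D$ possible lengths of $t(w)$. Hence the set $U^*$ of words with heavy $t(w)$ has density at least $3\delta/4$ below $v$.

The minimal heavy strings are pairwise incomparable, and every word of $U^*$ extends one of them. So $U^*$ has density at least $3\delta/4$ below some minimal heavy $t$. If $w\in U^*$ extends $t$, then $t(w)\succeq t$ by minimality. Thus $w$ has at least $m-1$ marked strings properly extending $t$.

If $U^*$ has density less than $\delta/4$ below $t0$, then it has density at least $5\delta/4$ below $t1$, which gives (i). Otherwise (ii) holds with $U_0=\{w\in U^*:t0\preceq w\}$ and $U_1=\{w\in U:t(w)=t\}$. This proves the claim.

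Attach the state $(\emptyset,W,1/2,\lceil6h\log(4D)\rceil)$ to the empty string. Given a state attached to $u$ with $|u|<h$, apply the claim until (ii) occurs. Put $\varphi(u)=t$ and attach the two new states to $u0$ and $u1$. When $|u|=h$, let $\varphi(u)$ be any word of the attached state.

Along any line of this recursion, (ii) occurs at most $h$ times. Since densities are at most one, (i) occurs at most $\log_{5/4}(2(4D)^h)\le4.8h\log(4D)$ times. The total is at most $5.3h\log(4D)$, so $m$ stays positive throughout. ■

**Lemma 15** *For $1\le j\le d$ there is $f_j\in\mathcal Q_j$ such that every $j$-thin sequence of length at least $f_j(k)$ has a subsequence of length $k$ with alternation number at most $s_j:=(2d+1)(10d)^{j-1}$.*

**Proof** The case $j=1$ is Lemma 4. Let $j\ge2$. It suffices to treat large $k$. Put $g(h)=2f_{j-1}(h^2)$. Then $g\in\mathcal Q_{j-1}$, and so $h^2\ge6h\log(4g(h))$ for large $h$.

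Consider a frame of depth $g(h)$ whose flanks are $(j-1)$-thin. Let $W$ be the set of words in which at least half of the entries are ones. For $w\in W$, the left flank has at least $f_{j-1}(h^2)$ points. By induction it contains a set of $h^2$ points with alternation number at most $s_{j-1}$. Mark $t$ for $w$ if $t1\preceq w$ and $y_{t0}$ is in this set. Lemma 14 gives a subframe of depth $h$ whose left flanks all have alternation number at most $s_{j-1}$. Exchanging zeros and ones gives the same statement for right flanks.

Now take $h=\lceil\log k\rceil$ and $D=g(g(h))$. By Lemmas 10, 13 and 6, a $j$-thin sequence of length $2^{D^K}$ has a tame subsequence with a frame of depth $D$ whose flanks are $(j-1)$-thin. Apply the preceding paragraph first to left flanks and then to right flanks. We obtain a frame of depth $h$ in which every flank has alternation number at most $s_{j-1}$. Lemma 12 gives $2^h\ge k$ points with alternation number at most $s_j$.

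As a function of $h$, the exponent $D^K$ is in $\mathcal Q_{j-1}$. Hence $f_j(k)=2^{D^K}$ is in $\mathcal Q_j$. ■

**Proof of Theorem 8:** An $i$-thin sequence of length $(2M(m))^m$ contains an end-homogeneous list of length $m$. To find it, repeatedly select the first remaining point and keep a largest type class over the points selected so far. For $m\ge2$ this length is at most $2^{m^K}$.

Every sequence is $d$-thin. Apply this extraction and Lemma 6 a total of $d-j$ times. By (1), every sequence of length $E_{d-j}(f_j(k)^K)$ has a $j$-thin subsequence of length $f_j(k)$. Lemma 15 applies to it. Since $f_j^K\in\mathcal Q_j$, the stated bound follows. ■

## 4. Lower Bounds

**Theorem 16** *Let $d\ge2$ and $s\ge1$. There is $c>0$ such that the following hold for all large $k$.*

1. *$p_d(k,s)\ge E_{d-1}\big(c\,L_{d-1}(k)^2\big)$.*
2. *If $s\le d!/2^d$, then $p_d(k,s)\ge E_{d-1}\big(L_{d-2}(k)^c\big)$.*
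3. *If $s<2^j$ with $1\le j\le d$, then $p_d(k,s)\ge E_{d-1}\big(L_{j-1}(k)^c\big)$.*

*All three bounds are witnessed by half-spaces in $\mathbb R^d$.*

**Idea of proof** Stepping up turns points into levels of a binary tree. A hyperplane through a leaf copies a sign pattern from the levels to both sides of that leaf. A hyperplane through several leaves makes several copies. Copies made in successive dimensions multiply, and this produces the factorial.

**Definition 17 (Configuration)** *A configuration of dimension $i$ is a finite ordered set $X$ with an affine space $\mathcal F$ of real functions on $X$, of dimension at most $i$ and closed under adding constants. Its concepts are the sets $\{f>0\}$ with $f\in\mathcal F$. A set $Z\subseteq X$ is free if every real function on $Z$ extends to a member of $\mathcal F$.*

The members of $\mathcal F$ can be written as $c_0+c_1\xi_1+\dots+c_{i-1}\xi_{i-1}-\xi_i$ for fixed functions $\xi_1,\dots,\xi_i$. So the concepts are traces of lower half-spaces in $\mathbb R^i$, a class of VC-dimension $i$. By subtracting a small constant, we can represent each concept by a function without zeros.

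To *step up* a configuration, identify $X$ with $\{1,\dots,|X|\}$, order $X^+=\{0,1\}^X$ lexicographically, and put

$$\mathcal F^+=\Big\{x\mapsto c+\sum_{\ell\in X}x_\ell\,\varepsilon^\ell f(\ell)\ :\ c\in\mathbb R,\ f\in\mathcal F\Big\}.$$

This is a configuration of dimension $i+1$. Let $\Delta(x,v)\in X$ be the first coordinate at which $x$ and $v$ differ.

**Lemma 18** *The following holds for all sufficiently small $\varepsilon>0$. Let $f\in\mathcal F$ vanish on a free set $\{z_1<\dots<z_r\}$, where $r\ge0$. Let $v_0,\dots,v_r\in X^+$ satisfy $\Delta(v_{t-1},v_t)=z_t$. Then $\{v_0,\dots,v_r\}$ is free, and some $g\in\mathcal F^+$ vanishes on it and satisfies*

$$\operatorname{sgn}g(x)=\begin{cases}\ \ \operatorname{sgn}f(\Delta(x,v_t))&\text{if }x>v_t,\\-\operatorname{sgn}f(\Delta(x,v_t))&\text{if }x<v_t,\end{cases}$$

*whenever the right-hand side is nonzero.*

**Proof** The conclusion depends on $f$ only through its signs, so there are finitely many cases. Fix one. Consider the affine map $\Phi_\varepsilon:\mathcal F\to\mathbb R^r$ given by

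$$\Phi_\varepsilon(f')_t=\sum_{\ell\ge z_t}(v_t-v_{t-1})_\ell\,\varepsilon^{\ell-z_t}f'(\ell).$$

As $\varepsilon\to0$, it tends to the map $f'\mapsto(\pm f'(z_t))_t$, which is onto and vanishes at $f$. So for small $\varepsilon$, the map $\Phi_\varepsilon$ is onto and has a zero $f_\varepsilon$, with $f_\varepsilon\to f$.

Surjectivity lets us prescribe the differences between the values at consecutive $v_t$. Since we may also add constants, the $v_t$ form a free set. The function $g(x)=\sum_\ell(x-v_0)_\ell\,\varepsilon^\ell f_\varepsilon(\ell)$ vanishes on this set. For $\ell=\Delta(x,v_t)$ we have

$$g(x)=g(x)-g(v_t)=\varepsilon^\ell\big((x-v_t)_\ell f(\ell)+o(1)\big),$$

which gives the signs. ■

Given a configuration $X_1$ of dimension one, put $X_{i+1}=X_i^+$, choosing $\varepsilon$ by Lemma 18 at each step. Then $|X_d|=E_{d-1}(|X_1|)$.

A set $S\subseteq X^+$ is the set of leaves of a binary tree, whose inner nodes are the longest common prefixes of pairs in $S$. The *left levels* of $v\in S$ are the values $\Delta(x,v)$ with $x\in S$ and $x<v$. The *right levels* are defined with $x>v$. The depth of $v$ in the tree is its total number of left and right levels.

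**Proof of Theorem 16(1):** Order $X_1=\{1,\dots,m\}^2$ lexicographically, and take the functions $(\alpha,\beta)\mapsto c-\beta$. In a subsequence with alternation number at most $s$, each of the $m-1$ thresholds separates at most $s-1$ consecutive pairs. So at most $(m-1)(s-1)$ consecutive pairs differ in $\beta$. At most $m-1$ differ in $\alpha$. The subsequence therefore has at most $sm$ points.

Suppose that subsets of $X_i$ with alternation number at most $s$ have at most $h$ points. Let $S\subseteq X_{i+1}$ satisfy $\mathrm{alt}(S)\le s$. By Lemma 18 with $r=0$, the left levels of any $v\in S$ have alternation number at most $s$, and so do its right levels. The tree of $S$ thus has depth at most $2h$, and $|S|\le4^h$.

By induction, such sets in $X_d$ have at most $E_{d-1}(4sm)/4$ points. For $m=\lfloor L_{d-1}(k)/(4s)\rfloor$ this is less than $k$. Hence $p_d(k,s)>E_{d-1}(m^2)$. ■

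For the other two parts, take $X_1=\{1,\dots,N\}$ with $N\ge3$ and the functions $\ell\mapsto c-\ell$.

**Proof of Theorem 16(2):** Say that $S\subseteq X^+$ *branches on* $\Lambda\subseteq X$ if $S$ contains points $x_\sigma$, for $\sigma\subseteq\Lambda$, with the following property: for $\sigma\ne\tau$ we have $\Delta(x_\sigma,x_\tau)=\min(\sigma\triangle\tau)$, and $x_\sigma>x_\tau$ exactly when this minimum is in $\sigma$. Every $S$ branches on at least $|S|$ sets (Appendix A.2). So if $|S|\ge|X|^h$, then $S$ branches on a set of size at least $h$.

Put $h_1=2$ and $h_{i+1}=|X_i|^{h_i}$. Then $h_2=N^2$, and $\log h_{i+1}=h_iE_{i-2}(N)$ for $i\ge2$. By (1), $h_d\le E_{d-2}(N^K)$.

A *pattern* on $S\subseteq X_i$ consists of:

- a function $f$ of the configuration;
- a free set $Z\subseteq S$ of $i-1$ zeros of $f$;
- pairs $a_1<a_1'<a_2<a_2'<\cdots$ in $S$ with $f(a_l)f(a_l')<0$.

Its *weight* is $\sum_l\big(1+|\{z\in Z:z<a_l\}|\big)$. Any two points of $X_1$ carry a pattern of weight one.

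Suppose that $S\subseteq X_{i+1}$ branches on a set $\Lambda$ that carries a pattern of weight $\omega$. We claim that $S$ carries a pattern with $\omega$ pairs and weight at least $\omega(i+3)/2$.

Write $Z=\{z_1<\dots<z_r\}$, where $r=i-1$, and put $z_0=0$. Let $\sigma_t=\{z_{t+1}\}$ for $0\le t<r$, and let $\sigma_r=\emptyset$. The points $v_t=x_{\sigma_t}$ satisfy the hypothesis of Lemma 18. Let $g$ be the function it provides, and put

$$Y_t=\{x_{\sigma_t\cup\{a\}}:a\in\Lambda\setminus Z,\ a>z_t\}.$$

The definition of branching gives

$$v_r<Y_r<v_{r-1}<Y_{r-1}<\dots<v_0<Y_0.$$

Within $Y_t$ the points decrease as $a$ increases, and $g(x_{\sigma_t\cup\{a\}})$ has the sign of $f(a)$ when $f(a)\ne0$. So each old pair with $a_l>z_t$ gives a new pair in $Y_t$.

Let $n_t$ be the number of new pairs in $Y_t$. Then $n_0\ge\dots\ge n_r$ and $\sum_tn_t=\omega$. With $\{v_0,\dots,v_r\}$ as the free set, Chebyshev's sum inequality shows that the new weight is

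$$\sum_{t=0}^rn_t(r+2-t)\ge\omega\,\frac{r+4}2=\omega\,\frac{i+3}2.$$

This proves the claim.

By induction, any $h_d$ points of $X_d$ carry a pattern with at least $\prod_{i=1}^{d-2}\frac{i+3}2=\frac23\cdot\frac{(d+1)!}{2^d}$ pairs. Their alternation number therefore exceeds $d!/2^d$. Taking the largest $N$ with $E_{d-2}(N^K)\le k$ gives $p_d(k,s)>E_{d-1}(N)$. ■

**Proof of Theorem 16(3):** Call $S\subseteq X_i$ *$t$-rich* if there are intervals $I_1<\dots<I_{2^t}$ of $X_i$, each containing at least two points of $S$, and a function of the configuration whose signs on these intervals are constant, nonzero and alternating. Let $m_i(t)$ be the largest size of a subset of $X_i$ that is not $t$-rich. Then $m_i(0)=1$ and $m_1(t)\le N$. We claim that for $t\ge1$,

$$m_{i+1}(t)\le\big(2m_i(t)\big)^{3m_i(t-1)+3}.\tag{2}$$

For $v\in X_{i+1}$ and an interval $I$ of $X_i$, put

$$I^-=\{x<v:\Delta(x,v)\in I\},\qquad I^+=\{x>v:\Delta(x,v)\in I\}.$$

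These are intervals, and $I<J$ implies $I^-<J^-<v<J^+<I^+$. If $f$ has a constant nonzero sign on $I$, then the function given by Lemma 18 with $r=0$ has that sign on $I^+$ and the opposite sign on $I^-$.

Suppose that $S\subseteq X_{i+1}$ is not $t$-rich. By the preceding remarks, neither the left levels nor the right levels of any $v\in S$ are $t$-rich. So the tree of $S$ has depth at most $2m_i(t)$.

Assume that this tree contains a subdivided complete binary tree of depth $3m_i(t-1)+3$. Descend in it by repeating the moves right, left, left, and continue to a leaf $v\in S$. We obtain $m_i(t-1)+1$ left levels of $v$, with at least two right levels between any two of them. These left levels form a $(t-1)$-rich set. Each witnessing interval $I$ contains two left levels and two right levels, so both $I^-$ and $I^+$ contain two points of $S$. The signs on these $2^t$ intervals alternate, also across $v$. Thus $S$ is $t$-rich, a contradiction.

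A binary tree of depth at most $H$, where $H\ge2$, with no subdivided complete binary tree of depth $m$ has at most $H^m$ leaves (Appendix A.2). This proves (2).

Induction on $i$ now gives $m_i(t)\le E_{t-1}(N^{A_i})$ for all $t\ge1$, where $A_i=12^{i-1}$. For $t=1$, use $(2N^{A_i})^6\le N^{12A_i}$. For $t\ge2$, put $y=E_{t-2}(N^{A_i})\ge3$. Then (2) gives $\log m_{i+1}(t)\le3(1+y)^2\le y^4$, and (1) applies.

A set with alternation number less than $2^j$ is not $j$-rich. Taking the largest $N$ with $E_{j-1}(N^{A_d})<k$ gives $p_d(k,s)>E_{d-1}(N)$. ■

**Corollary 19** *Let $d\ge2$.*

1. *For $s\ge(10d)^d$, the function $p_d(\cdot,s)$ is in $\mathcal Q_d$ and not in $\mathcal Q_{d-1}$.*
2. *For $s\le d!/2^d$, it is in none of the classes $\mathcal Q_j$.*
3. *If $j=\lceil\log(2d+2)\rceil\le d-1$, then $E_{d-1-j}(k)\le p_d(k,2d+1)\le E_{d-1}(k^K)$ for large $k$.*

**Proof** The first statement follows from Theorems 8 and 16(1). For the second, Theorem 16(2) gives $L_j(p_d(k,s))=\Omega(L_{j-1}(k))$ for every $j\ge d$, whereas membership in $\mathcal Q_j$ requires this quantity to be $O(L_j(k))$. The third follows from Theorems 8 and 16(3), since eventually $L_{j-1}(k)^c\ge L_j(k)$. ■

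## 5. Applications and Examples

**Example 1 (Paths with few crossings)** *For $d\ge2$ there is $c>0$ such that, for large $n$, every sequence of $n$ points in $\mathbb R^d$ has a subsequence of length at least $E_{d-1}(L_{d-1}(n)^c)$ whose polygonal path crosses every hyperplane avoiding its vertices fewer than $(10d)^d$ times.*

Apply Theorem 8 with $j=d$ to lower half-spaces. A vertical hyperplane can be tilted slightly without changing its crossings. The length obtained exceeds every power of $\log n$. By Theorem 16(1), it is optimal up to the value of $c$, even if a larger constant number of crossings is allowed.

A planar set in general position is *$r$-convex* if it is the vertex set of a simple polygon whose interior meets every line in at most $r$ components.

**Example 2 (Application to $r$-convex sets)** *There is $c>0$ such that, for large $n$, any $n$ points in general position contain a $104$-convex subset of size at least $2^{(\log n)^c}$. For every fixed $r$, there are such sets of $n$ points whose $r$-convex subsets all have size $2^{O(\sqrt{\log n})}$.*

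For the first statement, rotate the points so that their first coordinates are distinct, and sort them by that coordinate. Apply Theorem 8 with $d=j=2$ and $s=100$. From the resulting subsequence keep the two endpoints, together with the points on the more populous side of the line joining them. The path through these points and the segment between its endpoints form a simple polygon.

A line contains at most two vertices, and these lie on at most four edges. It crosses at most 99 other edges of the path, and possibly the closing segment. Orient the line. Different components of its intersection with the interior begin on different edges, so there are at most 104 of them.

For the second statement, take the planar configuration $X_2$ from the proof of Theorem 16(1). It has $2^{m^2}$ points. Perturb it into general position while preserving all its concepts. Suppose that $h$ of its points form an $r$-convex polygon. By Erdős and Szekeres (1935), at least $\sqrt h$ of them appear along the boundary in the order of $X_2$ or its reverse. A line avoiding the vertices crosses the boundary at most $2r$ times, so these points have alternation number at most $2r+1$. Hence $\sqrt h\le4^{(2r+1)m}$. For other values of $n$, pass to a subset.

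## 6. Discussion

All our bounds have $d-1$ exponentials. Allowing more alternation adds logarithms inside them, until there are $d-1$ of these as well. The upper bound needs only finite VC-dimension. In particular, it does not need the hypothesis of Livni and Simon that the alternating concept classes have finite VC-dimension.

The intermediate range remains open. To obtain $j$ logarithms, alternation $2^j$ is necessary and $(2d+1)(10d)^j$ is sufficient. For $j=d-1$ the second estimate is correct up to a factor $2^{O(d)}$. We do not know whether any logarithm can be gained at $s=2d+1$.

The exponents are also undetermined. For $d=2$ and large constant $s$, we have shown that $\log p_2(k,s)$ lies between $c\log^2k$ and $\log^Kk$. If the lower bound is correct, then the second estimate in Example 2 is tight for large $r$.

## Appendix A.

### A.1. A proof of Lemma 7

Haussler (1995) proved that a family of concepts that pairwise differ on at least $\delta|A|$ points of $A$ has at most $e(d+1)(2e/\delta)^d$ members. Take a maximal such family with $\delta=\varepsilon/2$. Every concept $C$ differs from some member $C'$ on at most $\varepsilon|A|/2$ points.

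The dual class has VC-dimension less than $2^{d+1}$ (Assouad, 1983). By Sauer's lemma, the family therefore cuts $A$ into at most $\varepsilon^{-K}$ atoms. Put $\kappa=K+1$. List the points of $A$ atom by atom, and cut the list into $q$ equal parts.

At most $\varepsilon^{-K}\le\varepsilon q$ parts meet more than one atom. They contribute at most $\varepsilon/2$ to the average of $\mu_C$. On each remaining part $C'$ is constant, so these parts also contribute at most $\varepsilon/2$. ■

### A.2. Two counting facts about trees

*Every $S\subseteq\{0,1\}^n$ branches on at least $|S|$ sets.* This is the signature argument of Pach et al. (2012, Lemma 3). The cases $n=0$ and $S=\emptyset$ are trivial. Otherwise split $S$ into $S_0$ and $S_1$ by the first coordinate. If either part branches on $\Lambda\subseteq\{2,\dots,n\}$, then so does $S$. If both do, then $S$ also branches on $\Lambda\cup\{1\}$. By induction, $S$ branches on at least $|S_0|+|S_1|$ sets.

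*A binary tree of depth at most $H$ with no subdivided complete binary tree of depth $m\ge1$ has at most $\sum_{l<m}\binom Hl$ leaves.* This is clear if the tree is a single leaf. Otherwise one of the two subtrees at the root contains no subdivided complete binary tree of depth $m-1$, and induction with Pascal's identity gives the bound. For $H\ge2$ the sum is less than $H^m$.
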